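\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\BBC}{\mathbb{C}}
\newcommand{\BBR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\BSigma}{\mathbf{\Sigma}}
\newcommand{\BTheta}{\mathbf{\Theta}}
\newcommand{\BDelta}{\mathbf{\Delta}}
\newcommand{\Ave}{\mathbf{A}}
\newcommand{\Har}{\mathbf{H}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
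\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fx}{\mathfrak{x}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\MP}[1]{\rho_{\mathrm{MP},#1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Asymptotically Optimal Matrix Means]{Asymptotically Optimal Means of Large Random Matrices with Unitarily Invariant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many i.i.d.\ positive definite matrices $\BW_i=\BSigma^{1/2}\BZ_i\BSigma^{1/2}$ are needed to estimate an arbitrary $\BSigma$ to relative error $\eps$ in operator norm, when first the dimension tends to infinity and then $\eps\to0$. The noise $\BZ_i$ is unitarily invariant without outliers. Its limiting spectral measure $\mu$ is known, has mean one and compact support in $(0,\infty)$, and has a H\"older continuous distribution function. With $\gamma=\eps^2/4$, we construct an estimator that uses $(1+o(1))/(\gamma J(\mu\boxtimes\MP{\gamma}))$ matrices, where $J$ is a multiplicative free Fisher information and $\MP{\gamma}$ is the Mar\v{c}enko-Pastur law. Under a non-degeneracy condition on the eigenvalues of the noise, this number is optimal among all estimators. In this setting the arithmetic mean is asymptotically optimal exactly for Mar\v{c}enko-Pastur noise, and the rescaled harmonic mean exactly for its inverse. The rate $n^{-1/2}$ can be beaten exactly when $\mu$ has no density in $L^3$.
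\end{abstract}

\maketitle

\section{Introduction}

There are many ways to average positive definite matrices, and in high dimension they give different answers. Let $\BW_1,\ldots,\BW_n$ be i.i.d.\ positive definite $P\times P$ matrices with expectation $\BSigma$, and write
\[
\Ave:=\frac1n\sum_{i=1}^n\BW_i,\qquad \Har:=n\bigg(\sum_{i=1}^n\BW_i^{-1}\bigg)^{-1}
\]
for their arithmetic and harmonic means. For Wishart matrices with $\BSigma=\Id$, Lodhia \cite{L19} computed the limit of $\|\Har-\Id\|$ as $P\to\infty$. He found that $\Har$ is closer to the expectation than $\Ave$ when $n$ is small, and that $\Ave$ is closer when $n$ is large. Both means commute with congruences, so the comparison holds for every $\BSigma$ if an estimator $\hat\BSigma$ is judged by its relative error
\begin{equation}\label{eqn:loss}
\big\|\BSigma^{-1/2}\hat\BSigma\BSigma^{-1/2}-\Id\big\|.
\end{equation}
Lodhia, Levin and Levina \cite{LLL22} developed the statistical side of this observation and proposed the study of other matrix means. Behind such comparisons lies a more basic question: given the distribution of the noise, what is the best way to average, and how accurate is it?

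We answer this question to leading order, as $P\to\infty$ and then $n\to\infty$, for the model $\BW_i=\BSigma^{1/2}\BZ_i\BSigma^{1/2}$ with unitarily invariant noise $\BZ_i$. We assume that the noise has no outliers and that its limiting spectral measure $\mu$ is known, is compactly supported in $(0,\infty)$ and has a H\"older continuous distribution function. The lower bound also needs a non-degeneracy condition, which the Wishart ensemble satisfies. The answer is that the error $2\sqrt\gamma$, which is that of a Wishart matrix of small aspect ratio $\gamma$, becomes attainable when
\begin{equation}\label{eqn:fixed}
n\,\gamma\,J(\mu\boxtimes\MP{\gamma})=1.
\end{equation}
Here $\boxtimes$ is multiplicative free convolution and $J$ is a multiplicative version of Voiculescu's free Fisher information \cite{V93}.

Equation \eqref{eqn:fixed} has a simple interpretation. Suppose we hold an estimate whose relative error has spectral variance $\gamma$. If we whiten a new observation by this estimate, we see the spectrum $\mu$ blurred at scale $\gamma$. Each observation then carries the Fisher information of the blurred spectrum, and $n$ of them give a new estimate of variance $1/(nJ(\mu\boxtimes\MP{\gamma}))$. Equation \eqref{eqn:fixed} says that this step brings no further gain.

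If $\mu$ has a density in $L^3$, the blurring is negligible and the optimal error is $2/\sqrt{nJ(\mu)}$. The arithmetic mean attains it only for the Mar\v{c}enko-Pastur law. Otherwise the blurring determines the rate. For example, an inverse square root singularity in the density leads to an optimal error of order $n^{-3/4}$, with an explicit constant.

The closest work in random matrix theory concerns denoising a single matrix by adjusting its eigenvalues \cite{LP11,BABP16,PBM23,S24}. Optimality there is relative to rotationally invariant estimators or priors. In our problem $\BSigma$ is arbitrary and the information lies in the relative position of several non-commuting observations. The free Cram\'er-Rao inequality of \cite{V93} compares free Fisher information with variance, and does not concern estimators. Equation \eqref{eqn:fixed} is a free counterpart of the fixed point equations for high-dimensional regression with i.i.d.\ designs \cite{BBEY13,DM16,BKMMZ19}, where scalar noise is blurred by a Gaussian. Smoothed Fisher information also appears in scalar location problems \cite{GLPV22}, for which fast rates at singularities are classical \cite{IH81}. We know of no earlier sharp bound for averaging large matrices under general invariant noise, even when $J(\mu)$ is finite.

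Two ideas in the proof come from elsewhere. Our estimator is a self-avoiding cavity iteration, like the one studied for spin glasses by Chen and Tang \cite{CT21}. Our lower bound is an ``area'' argument, in which an algorithm is shown to be optimal by computing a mutual information in two ways \cite{MT06,DAM17,RP19}. The main new ingredients are a planar integral formula and a monotonicity property for the blurred Fisher information, a representation of the error of the iteration by creation operators, and a martingale argument that carries the lower bound from the Frobenius norm to the operator norm.

\subsection*{Notation}
The operator norm is $\|\cdot\|$, the normalized trace is $\tr$, and $\|\BX\|_2^2=\tr\BX^*\BX$. A GUE matrix $\BG$ is normalized by $\BBE\|\BG\|_2^2=1$. The Mar\v{c}enko-Pastur law $\MP{\gamma}$ has mean $1$, variance $\gamma$ and support $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. We write $\BBC^+$ for the upper half plane, $\mathrm dA$ for area measure, and $a\sim b$ if $a/b\to1$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\mu$.

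\section{Results and Outline}

Throughout, $\mu$ is a probability measure with mean one and compact support in $(0,\infty)$ such that, for some $\alpha\in(0,1]$,
\begin{equation}\label{eqn:holder}
\mu\big([x-r,x+r]\big)\le Cr^\alpha\qquad\hbox{for all }x\in\BBR,\ r>0.
\end{equation}
This allows every density that lies in some $L^q$ with $q>1$, as well as singular measures of Cantor type.

\begin{definition}[Matrix Model]\label{def:model}
For each $P$, the matrices $\BZ_i$ are i.i.d.\ complex positive definite $P\times P$ matrices whose law is invariant under unitary conjugation. Their eigenvalues lie in a compact subset of $(0,\infty)$ that does not depend on $P$. As $P\to\infty$, in probability, the spectral measure of $\BZ_i$ converges weakly to $\mu$ and the largest distance from an eigenvalue to the support of $\mu$ tends to zero. We observe
\[
\BW_i=\BSigma^{1/2}\BZ_i\BSigma^{1/2},\qquad i=1,\ldots,n,
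\]
where $\BSigma$ is an unknown positive definite matrix.
\end{definition}

By invariance, $\BBE\BW_i$ is $\BSigma$ times a scalar that tends to one. The next condition prevents the noise from carrying information at scales that its limiting spectral measure does not see.

\begin{definition}[Non-degenerate Noise]\label{def:nondeg}
The noise is \emph{non-degenerate} if the ordered eigenvalues $x_1,\ldots,x_P$ of $\BZ_1$ have a joint density with differential entropy at least $-o(P^2)$, and
\[
\frac1{P^2}\BBE\sum_{j\ne k}\log|x_j-x_k|\to\iint\log|x-y|\,\mu(\mathrm dx)\mu(\mathrm dy).
\]
\end{definition}

Non-degenerate noise exists for every $\mu$. It suffices to draw the eigenvalues independently from $\mu$ and add independent uniform variables on $[0,1/P]$. The Wishart ensemble with aspect ratio in $(0,1)$ is another example, by the asymptotics of its normalizing constant \cite[Chapter 5]{HP00}. Here one conditions on the event, of probability tending to one, that the spectrum lies in a suitable compact interval.

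An \emph{estimator} is a Hermitian matrix that is a measurable function of the observations and of independent auxiliary randomness. It may depend on the law of the noise. Let $n_{\mathrm{op}}(\eps)$ be the least $n$ for which some sequence of estimators satisfies
\[
\lim_{P\to\infty}\ \sup_{\BSigma}\ \Prob\Big(\big\|\BSigma^{-1/2}\hat\BSigma\BSigma^{-1/2}-\Id\big\|>\eps\Big)=0.
\]
Define $n_{\mathrm F}(\eps)$ in the same way with $\|\cdot\|_2$ in place of $\|\cdot\|$.

\begin{definition}[Fisher Information]\label{def:fisher}
If a probability measure $\nu$ with compact support in $(0,\infty)$ has a density $f\in L^3$, put
\[
J(\nu):=\frac13+\frac{4\pi^2}{3}\int x^2f(x)^3\diff x.
\]
Otherwise put $J(\nu):=\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
Let the observations follow Definition~\ref{def:model}, with $\mu$ satisfying \eqref{eqn:holder}. As $\gamma\to0$,
\[
\max\big\{n_{\mathrm{op}}(2\sqrt\gamma),\,n_{\mathrm F}(\sqrt\gamma)\big\}\le\frac{1+o(1)}{\gamma\,J(\mu\boxtimes\MP{\gamma})},
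\]
and this is achieved by an estimator that depends on the noise only through $\mu$. If the noise is non-degenerate, then
\[
n_{\mathrm{op}}(2\sqrt\gamma)\sim n_{\mathrm F}(\sqrt\gamma)\sim\frac1{\gamma\,J(\mu\boxtimes\MP{\gamma})}.
\]
\end{theorem}

Call a family of estimators \emph{asymptotically optimal} if the number of matrices it needs to bring \eqref{eqn:loss} below $\eps$, in the sense above, is $(1+o(1))n_{\mathrm{op}}(\eps)$. The harmonic mean has a bias that does not vanish as $n\to\infty$, so we multiply it by $m_{-1}:=\int x^{-1}\mu(\mathrm dx)$. Let $\check\mu$ be the image of $\mu$ under $x\mapsto1/(m_{-1}x)$.

\begin{corollary}\label{cor:regular}
Assume the hypotheses of Theorem~\ref{thm:main}, with non-degenerate noise. Then
\[
\lim_{\eps\to0}\eps^2n_{\mathrm{op}}(\eps)=\frac4{J(\mu)}.
\]
The limit is zero exactly when $\mu$ has no density in $L^3$. The mean $\Ave$ is asymptotically optimal if and only if $\mu$ is a Mar\v{c}enko-Pastur law. The mean $m_{-1}\Har$ is asymptotically optimal if and only if $\check\mu$ is a Mar\v{c}enko-Pastur law.
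\end{corollary}

\begin{corollary}\label{cor:singular}
Let the noise in Definition~\ref{def:model} be non-degenerate, and let $\mu$ have density $g(x)(x-x_0)^{-p}\mathbf 1_{(x_0,\infty)}(x)$, where $x_0>0$, $\frac13<p<1$, and $g$ is smooth and compactly supported with $g(x_0)>0$. Then there is a constant $c_\mu>0$ such that
\[
n_{\mathrm{op}}(\eps)\sim c_\mu\,\eps^{-4(1-p)/(1+p)}.
\]
For $p=\frac12$, with $\mathrm B$ the Beta function,
\[
n_{\mathrm{op}}(\eps)\sim\frac{\pi}{3\,\mathrm B(\frac32,\frac76)}\big(\pi^2x_0\,g(x_0)^2\,\eps\big)^{-4/3}.
\]
\end{corollary}

\begin{remark}
As in \cite{L19}, the dimension tends to infinity with $n$ fixed. We then let $\eps\to0$, so we make no claim about the best estimator for a given small $n$. Measures with atoms are excluded by \eqref{eqn:holder}. Our estimator uses a number of matrix operations that does not depend on $P$, but it is designed for the proof and we have not tried to make that number small.
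\end{remark}

\subsection*{Outline}
Section~\ref{sec:free} collects background and identities for $J$. Section~\ref{sec:perturb} describes the effect of whitening the noise by a slightly inaccurate matrix. Section~\ref{sec:upper} constructs the estimator and proves the first part of Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves the second part. The corollaries are derived in Section~\ref{sec:cor}.

\section{Free Probability Theory}\label{sec:free}

We refer to \cite{NS06} for background. Non-commutative random variables belong to a von Neumann algebra with a faithful normal tracial state $\tau$. We write $\fb^\circ=\fb-\tau(\fb)$ and $\|\fb\|_2^2=\tau(\fb^*\fb)$. Suppose the algebra is generated by freely independent subalgebras. A \emph{reduced word} is a product of centered elements of these subalgebras, called letters, in which neighboring letters come from different subalgebras. The unit, which we denote by $\Omega$ when it is viewed as a vector, and the reduced words span $L^2(\tau)$. Two reduced words are orthogonal unless their letters come from the same subalgebras in the same order. The algebra acts on $L^2(\tau)$ by left multiplication, and this action preserves norms.

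A family of matrices converges \emph{strongly} if the normalized trace and the norm of every polynomial in them converge to those of the limit.

\begin{theorem}[Collins and Male \cite{CM14}]\label{thm:strong}
Finitely many matrices $\BZ_i$ from Definition~\ref{def:model}, together with finitely many independent GUE matrices, converge strongly in probability to freely independent variables $\fz_i$ with law $\mu$ and standard semicircular variables $\fs_j$.
\end{theorem}

To obtain this form from \cite[Theorem 1.4]{CM14}, write each matrix as a Haar conjugate of a diagonal matrix with randomly ordered entries. The joint spectral measure of the diagonal matrices tends to the product measure, so they converge strongly. Strong convergence is preserved by continuous functional calculus \cite[Proposition 2.1]{CM14}. In particular it is preserved by inverses and square roots of matrices whose limit is positive and invertible.

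For $\nu$ compactly supported in $(0,\infty)$ and $z=|z|e^{i\theta}\in\BBC^+$, put
\begin{equation}\label{eqn:Mv}
M_\nu(z):=\int\frac{x\,\nu(\mathrm dx)}{z-x},\qquad
v_\nu(z):=-\Im M_\nu(z)=\sin\theta\int\frac{|z|x}{|z-x|^2}\,\nu(\mathrm dx).
\end{equation}
The $S$-transform is defined by $S_\nu(M_\nu(z))=(1+M_\nu(z))/(zM_\nu(z))$ for large $z$. Let $\fz$ have law $\mu$ and be free from a positive invertible $\fb$. The law $\nu$ of $\fb^{1/2}\fz\fb^{1/2}$ is the multiplicative free convolution of their laws, and Voiculescu's product rule \cite{V87} reads
\begin{equation}\label{eqn:product}
M_\nu(z)=M_\mu\big(zS_\fb(M_\nu(z))\big)\qquad\hbox{for large }z.
\end{equation}

If $\nu$ has a density in $L^3$, its \emph{score} is
\[
\xi_\nu(x):=\mathrm{p.v.}\int\frac{x+y}{x-y}\,\nu(\mathrm dy).
\]
By symmetrization, for every polynomial $\psi$,
\begin{equation}\label{eqn:score}
\int\psi\,\xi_\nu\diff\nu=\iint\frac{\psi(x)-\psi(y)}{x-y}\,y\,\nu(\mathrm dx)\nu(\mathrm dy).
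\end{equation}

\begin{lemma}\label{lem:area}
If $J(\nu)<\infty$, then $J(\nu)=\int\xi_\nu^2\diff\nu$. In all cases,
\begin{equation}\label{eqn:area}
J(\nu)=\frac13+\frac8\pi\int_{\BBC^+}v_\nu\,|M_\nu'|^2\arg z\diff A(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ have density $f\in L^3$. The function $F=1+2M_\nu$ is real on the negative axis, has boundary values $\xi_\nu-2\pi ixf$ in $L^3$ on the positive axis, and satisfies $F(0)=-1$ and $F(\infty)=1$. Integrating $F(z)^3/z$ around the upper half plane gives $\int_0^\infty\Im(F^3)\diff x/x=-2\pi$. This says
\[
6\pi\int\xi_\nu^2f\diff x-8\pi^3\int x^2f^3\diff x=2\pi,
\]
which is the first claim.

For general $\nu$ and $k\ge2$, let $N_k(\theta)=\int_\BBR v_\nu(e^{s+i\theta})^k\diff s$. As a function of $(s,\theta)$, $v_\nu$ is harmonic, decays exponentially in $|s|$ and vanishes at $\theta=\pi$. Therefore
\begin{equation}\label{eqn:Nk}
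N_k''(\theta)=k(k-1)\int_\BBR v_\nu^{k-2}\,|zM_\nu'(z)|^2\diff s,\qquad N_k(\pi)=N_k'(\pi)=0.
\end{equation}
So $N_3(0+)=\int_0^\pi\theta N_3''(\theta)\diff\theta$, which is six times the integral in \eqref{eqn:area}. On the other hand $v_\nu$ is the Poisson integral of $\pi x\,\nu(\mathrm dx)$. Hence $N_3(0+)$ equals $\pi^3\int x^2f^3\diff x$ if $\nu$ has a density $f\in L^3$, and is infinite otherwise.
\end{proof}

\section{Small Free Perturbations of the Noise}\label{sec:perturb}

In this section $t>0$ is smaller than a constant depending on $\mu$, and $\eta:=t^{\alpha/8}$. A self-adjoint $\fb$ is called a \emph{$t$-perturbation} if
\[
\|\fb^\circ\|_2^2=t\qquad\hbox{and}\qquad\|\fb-1\|\le10\sqrt t.
\]
We take $\fz$ with law $\mu$ and free from $\fb$, and we write $\nu$ for the law of $\fx:=\fb^{1/2}\fz\fb^{1/2}$.

We first show that $J(\nu)$ depends on $\fb$ essentially only through $t$. Define
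\begin{equation}\label{eqn:j}
j(t):=\frac13+\frac8\pi\int_{\BBC^+}v_\mu\,|M_\mu'|^2\,\big(\arg\omega-tv_\mu(\omega)\big)_+\diff A(\omega).
\end{equation}
This function is convex and non-increasing. The integrand is supported on
\[
D_t:=\{\omega\in\BBC^+:tv_\mu(\omega)<\arg\omega\},
\]
a domain of the kind introduced by Biane \cite{B97a} and used for multiplicative convolution in \cite{Z15}. By \eqref{eqn:Mv}, $v_\mu(re^{i\theta})/\theta$ decreases to $0$ as $\theta$ increases to $\pi$. Hence $D_t$ is connected. It contains every point of $\BBC^+$ of large modulus.

For $\omega\in D_{t/2}$ near the support of $\mu$, \eqref{eqn:Mv} gives $\int|\omega-x|^{-2}\mu(\mathrm dx)\le C/t$. Split the integral defining $M_\mu$ at $|\omega-x|=t^{1/4}$, and apply Cauchy-Schwarz and \eqref{eqn:holder} to the inner part. This gives
\begin{equation}\label{eqn:Mbound}
\sup_{D_{t/2}}|M_\mu|\le C\big(t^{\alpha/8}t^{-1/2}+t^{-1/4}\big)\le C\eta/\sqrt t.
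\end{equation}

\begin{lemma}\label{lem:compare}
If $\fb$ is a $t$-perturbation, then $\sup_{\BBC^+}|M_\nu|\le C\eta/\sqrt t$ and
\[
j\big((1+C\eta)t\big)\le J(\nu)\le j\big((1-C\eta)t\big).
\]
In particular the density and the score of $\nu$ are bounded by $C\eta/\sqrt t$.
\end{lemma}

\begin{proof}
Put $\fd=\fb-1$. The value of $M_\fb$ at $(1+q)/q$ is
\begin{equation}\label{eqn:uq}
u=q\,\tau\big[\fb(1-q\fd)^{-1}\big]=(1+q)\,\tau\big[(1-q\fd)^{-1}\big]-1.
\end{equation}
Thus $u=q\,(1+O(\sqrt t+\sqrt t|q|))$. By Rouch\'e's theorem there is an analytic inverse $q=q(u)$ on a disc $|u|\le c/\sqrt t$, with $|q|\le2|u|$. On this disc
\[
S_\fb(u)=\frac{\tau[(1-q\fd)^{-1}]}{\tau[\fb(1-q\fd)^{-1}]}=1+O(\sqrt t).
\]
The Taylor coefficients of $\log S_\fb$ are real, and the linear one is $-t/\tau(\fb)^2$. By Cauchy's estimate the $k$th is at most $(C\sqrt t)^{k+1}$ in absolute value. Since $|\Im u^k|\le k|u|^{k-1}|\Im u|$, we get
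\begin{equation}\label{eqn:argS}
\arg S_\fb(u)=-t\,\Im u\,\big(1+O(\sqrt t+\sqrt t|u|)\big).
\end{equation}
Decrease $c$ so that the last factor lies in $[\frac12,2]$ on the disc.

Let $U$ be the unbounded component of $\{z\in\BBC^+:|M_\nu(z)|<c/\sqrt t\}$, and put $\omega(z)=zS_\fb(M_\nu(z))$ on $U$. By \eqref{eqn:argS},
\[
\arg z+\tfrac12tv_\nu(z)\le\arg\omega(z)\le\arg z+2tv_\nu(z)<\pi.
\]
For the last inequality, use $tv_\nu\le c\sqrt t$ when $\arg z\le\pi/2$, and $v_\nu\le\frac12\sin\arg z$ otherwise. By \eqref{eqn:product} and analytic continuation, $M_\nu=M_\mu\circ\omega$ on $U$. It follows that $\omega(U)\subset D_{t/2}$, so $|M_\nu|\le C\eta/\sqrt t$ on $U$ by \eqref{eqn:Mbound}. Since $C\eta<c$, the set $U$ is closed in $\BBC^+$, and so $U=\BBC^+$.

The map $\omega$ is injective, with inverse $z=\omega/S_\fb(M_\mu(\omega))$. With $t_\pm=(1\pm C\eta)t$, \eqref{eqn:argS} and \eqref{eqn:Mbound} show that this last expression satisfies
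\[
\arg\omega-t_+v_\mu(\omega)\le\arg z\le\arg\omega-t_-v_\mu(\omega)\qquad\hbox{for }\omega\in D_{t/2}.
\]
So $\omega(\BBC^+)\subset D_{t_-}$. The same expression maps $D_{t_+}$ into $\BBC^+$ and is a right inverse of $\omega$ near infinity. As $D_{t_+}$ is connected, $D_{t_+}\subset\omega(\BBC^+)$. Changing variables from $z$ to $\omega$ in \eqref{eqn:area} gives the bounds on $J(\nu)$.
\end{proof}

Blurring decreases the Fisher information. The next lemma says that it does so essentially no faster than $1/t$. This is what prevents our iteration from stalling before it reaches the optimal error. Define
\[
\kappa(t):=te^tj(t).
\]

\begin{lemma}\label{lem:mono}
For small $0<s\le t$,
\begin{equation}\label{eqn:kappa}
\kappa(s)\le\kappa(t)\le e^t\,\frac ts\,\kappa(s),\qquad \frac t3\le\kappa(t)\le Ct^{\alpha/4}.
\end{equation}
Moreover, for every $t$-perturbation,
\begin{equation}\label{eqn:universal}
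tJ(\nu)=(1+O(\eta))\,\kappa(t).
\end{equation}
\end{lemma}

\begin{proof}
Take $\fb$ with $S_\fb(u)=e^{-tu}$. This law exists \cite{BV92}, has variance $t$, and is supported on an interval with endpoints $1\pm2\sqrt t+O(t)$ \cite{B97b}. For it \eqref{eqn:argS} has no error term. The previous proof then shows that $\omega$ maps $\BBC^+$ onto $D_t$, that $\log z=\log\omega+tM_\mu(\omega)$, and that $j(t)=J(\nu)\le C\eta^2/t$. Differentiating gives
\[
2t\,\Re\big(zM_\nu'(z)\big)=\Re\frac{2w}{1+w}=1+\frac{|w|^2-1}{|1+w|^2},\qquad w:=t\omega M_\mu'(\omega).
\]
We claim that the right side is at most $1+t$. We may assume $|w|>1$. Write $\theta=\arg\omega$ and
\[
a(x)=\frac{|\omega|x}{|\omega-x|^2},\qquad k=t\int a\diff\mu,\qquad\zeta(x)=e^{i\theta}\frac{\bar\omega-x}{\omega-x}.
\]
Then $\varpi=(t/k)\,a\mu$ is a probability measure, $|\zeta|=1$ and $w=-k\int\zeta\diff\varpi$. Since $\omega\in D_t$, we have $1<|w|\le k<\theta/\sin\theta$. The bound $a\le1/(4\sin^2\frac\theta2)$ then forces $\theta=O(\sqrt t)$, so $k^2\le1+\theta^2$. Next,
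\[
1-\zeta(x)=\frac{(e^{i\theta}-1)(|\omega|+x)}{\omega-x},\qquad\hbox{so}\qquad|1-\zeta|^2\ge3\theta^2a.
\]
Let $y=\int(1-\zeta)\diff\varpi$. By Cauchy-Schwarz,
\[
2\Re y=\int|1-\zeta|^2\diff\varpi\ge3\theta^2\,\frac tk\int a^2\diff\mu\ge\frac{3\theta^2}t.
\]
Since $|1-y|^2=|w|^2/k^2\ge1-\theta^2$, it follows that $|y|^2\ge2\theta^2/t$. Hence $|1+w|=|ky-(k-1)|\ge\theta/\sqrt t$, while $|w|^2-1\le\theta^2$. This proves the claim.

In the coordinates of \eqref{eqn:Nk}, the Cauchy-Riemann equations turn the claim into $-2t\,\partial_\theta v_\nu\le1+t$. Therefore $-tN_4'\le2(1+t)N_3$. Using \eqref{eqn:j} and \eqref{eqn:Nk}, the right derivative of $j$ satisfies
\[
-tj'(t)=\frac{8t}\pi\int_{D_t}v_\mu^2|M_\mu'|^2\diff A=-\frac{2t}{3\pi}N_4'(0+)\le\frac{4(1+t)}{3\pi}N_3(0+)\le(1+t)j(t).
\]
So $\kappa$ is non-decreasing. The rest of \eqref{eqn:kappa} follows because $j$ is non-increasing and $\frac13\le j(t)\le C\eta^2/t$. Now \eqref{eqn:universal} follows from Lemma~\ref{lem:compare}.
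\end{proof}

A variable with law $\MP{\gamma}$ is a $\gamma$-perturbation, so
\begin{equation}\label{eqn:MPkappa}
\gamma\,J(\mu\boxtimes\MP{\gamma})\sim\kappa(\gamma).
\end{equation}

We next describe a function of $\fx$ as an operator. Let $\cB$ be a von Neumann subalgebra that contains $\fb$ and is free from $\fz$. Let $E$ be the conditional expectation onto $\cB$, and put $\|\fy\|_\cB=\|E(\fy^*\fy)\|^{1/2}$. Consider reduced words with letters from $\cB$ and from the algebra of $\fz$. Let $\cN$ be the span of those whose first and last letters are functions of $\fz$. For $T,T'\in\cN$ we have
\begin{equation}\label{eqn:scalar}
E(T^*T')=\tau(T^*T'),
\end{equation}
because $T$ is orthogonal to $T'\fy$ for every centered $\fy\in\cB$.

\begin{lemma}\label{lem:expand}
Let $\fb$ be a $t$-perturbation, let $\psi$ be a real polynomial, and let $\|\psi\|_\nu$ be its norm in $L^2(\nu)$. Then
\begin{equation}\label{eqn:drift}
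\Big\|E\psi(\fx)-\int\psi\diff\nu-\fb^\circ\int\psi\,\xi_\nu\diff\nu\Big\|\le C\eta\sqrt{tJ(\nu)}\,\|\psi\|_\nu.
\end{equation}
Further, there is $T\in\cN$ with $\|T\|_2\le\|\psi\|_\nu$ and
\begin{equation}\label{eqn:fluct}
\|\psi(\fx)-E\psi(\fx)-T\|_\cB\le C\eta\,\|\psi\|_\nu.
\end{equation}
The constants do not depend on the degree of $\psi$.
\end{lemma}

\begin{proof}
We expand the resolvent in reduced words, as in \cite{H97,Le01}, using formal power series in $w$. For a scalar series $\chi$ without constant term, put
\[
\fg=(\fb^{-1}-\chi)^{-1},\qquad V=w\fz-\chi,\qquad\fy=V(1-\tau(\fg)V)^{-1}.
\]
Choose the coefficients of $\chi$ recursively so that $\tau(\fy)=0$. From the identity $1-\fg V=(1-\fg^\circ\fy)(1-\tau(\fg)V)$ we obtain
\[
(1-w\fx)^{-1}=\fb^{-1/2}(\fg^{-1}-V)^{-1}\fb^{-1/2}=\fb^{-1/2}\Big(\fg+\fg\sum_{k\ge0}\fy(\fg^\circ\fy)^k\,\fg\Big)\fb^{-1/2}.
\]
The coefficients of the inner sum lie in $\cN$, so $E$ annihilates the second term. Let $u=M_\nu(1/w)$ and $q=\chi/(1-\chi)$, so that $\fg=(1+q)\fb(1-q\fd)^{-1}$. Taking the trace shows that $u$ and $q$ are related by \eqref{eqn:uq}. Define coefficients $p_k,r_k\in\cB$ by
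\[
p(u)=\sum_kp_ku^k=\frac{(1-q\fd)^{-1}}{\tau[(1-q\fd)^{-1}]},\qquad
r(u)=\sum_kr_ku^k=\frac{\fb^{1/2}(1-q\fd)^{-1}}{\tau[\fb^{1/2}(1-q\fd)^{-1}]}.
\]
Both functions are bounded and analytic for $|u|\le c/\sqrt t$. Hence $\|p_k\|$ and $\|r_k\|$ are at most $(C\sqrt t)^k$ for $k\ge1$. Also $p_0=1$, $p_1=\fb^\circ/\tau(\fb)$ and $\|r_0-1\|\le C\sqrt t$. The expansion now reads
\[
(1-w\fx)^{-1}=(1+u)\,p(u)+r(u)\,T_w\,r(u),
\]
where $T_w$ has coefficients in $\cN$. Since $r(u)-1$ is centered, $T_w$ is the orthogonal projection of the left side onto the closure of $\cN$. Write $T(\psi)$ for the projection of $\psi(\fx)$, so that $T(\psi)\in\cN$ and $\|T(\psi)\|_2\le\|\psi\|_\nu$.

Consider the operator
\[
K\psi(x)=\int\frac{\psi(x)-\psi(y)}{x-y}\,y\,\nu(\mathrm dy).
\]
It lowers degrees, and it multiplies the series $(1-wx)^{-1}$ by $u$. Comparing coefficients of $w$ therefore gives the finite sums
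\begin{equation}\label{eqn:expansion}
E\psi(\fx)=\sum_{k\ge0}p_k\int K^k\psi\diff\nu,\qquad
\psi(\fx)-E\psi(\fx)=\sum_{k,l\ge0}r_k\,T(K^{k+l}\psi)\,r_l.
\end{equation}
If $f$ is the density of $\nu$, then $K\psi$ is $\psi\,\Re M_\nu$ minus $\pi$ times the Hilbert transform of $y\psi(y)f(y)$. The Hilbert transform is an isometry of $L^2(\BBR)$, so Lemma~\ref{lem:compare} shows that $K$ has norm at most $C\eta/\sqrt t$ on $L^2(\nu)$. By \eqref{eqn:score}, for $k\ge1$,
\[
\Big|\int K^k\psi\diff\nu\Big|=\Big|\int\xi_\nu K^{k-1}\psi\diff\nu\Big|\le\sqrt{J(\nu)}\,(C\eta/\sqrt t)^{k-1}\|\psi\|_\nu.
\]
Inserting this in the first sum in \eqref{eqn:expansion} gives \eqref{eqn:drift}. By \eqref{eqn:scalar}, $\|\fy T\fy'\|_\cB\le\|\fy\|\|T\|_2\|\fy'\|$ for $\fy,\fy'\in\cB$ and $T\in\cN$. So the second sum gives \eqref{eqn:fluct} with $T=T(\psi)$.
\end{proof}

For the lower bound we need to know how much a perturbation increases the logarithmic energy. Put
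\[
\cE(\nu):=\iint\log\frac{|x-y|}{\sqrt{xy}}\,\nu(\mathrm dx)\nu(\mathrm dy),\qquad\Psi(t):=\int_0^t\frac{\kappa(s)}s\diff s.
\]
Both $\cE(\mu)$ and $\Psi(t)$ are finite, by \eqref{eqn:holder} and \eqref{eqn:kappa}.

\begin{lemma}\label{lem:energy}
If $\fb$ is a $t$-perturbation with $\|\fb-1\|\le3\sqrt t$, then
\[
2\big(\cE(\nu)-\cE(\mu)\big)\le(1+C\eta)\Psi(t).
\]
\end{lemma}

\begin{proof}
Let $\fh=(\log\fb)^\circ$, and let $\nu_r$ be the law of $\fx_r=e^{r\fh/2}\fz e^{r\fh/2}$ for $0<r\le1$. The energy is invariant under dilations, so $\cE(\nu_1)=\cE(\nu)$. The element $e^{r\fh}$ is a $t_r$-perturbation with $t_r=r^2t(1+O(\sqrt t))$. For a real polynomial $V$ and $\psi(x)=xV'(x)$, \eqref{eqn:drift} gives
\[
\Big|\frac{\mathrm d}{\mathrm dr}\int V\diff\nu_r\Big|=\big|\tau(\fh\,\psi(\fx_r))\big|\le(1+C\eta)\,rt\sqrt{J(\nu_r)}\,\|\psi\|_{\nu_r}.
\]
The measures $\nu_r$ depend weakly continuously on $r$, and their densities are bounded locally uniformly in $r>0$. Hence the integrated form of this inequality extends to Lipschitz $V$. For the same reason $\cE(\nu_r)$ is continuous on $(0,1]$, and so is $\|\psi\|_{\nu_r}$ for bounded measurable $\psi$.

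Fix $r$ and take $V(x)=2\int\log(|x-y|/\sqrt{xy})\,\nu_r(\mathrm dy)$, for which $\psi=\xi_{\nu_r}$ is bounded. The logarithmic kernel is conditionally negative definite, so
\[
\cE(\nu_{r'})-\cE(\nu_r)\le\int V\diff(\nu_{r'}-\nu_r).
\]
The upper right derivative of $\cE(\nu_r)$ is therefore at most $(1+C\eta)rtJ(\nu_r)$. By Lemma~\ref{lem:mono} this is at most $(1+C\eta)\kappa(r^2t)/r$. Integrate over $r$, and note that $\limsup_{r\to0}\cE(\nu_r)\le\cE(\mu)$ by upper semicontinuity.
\end{proof}

\section{Construction of the Mean}\label{sec:upper}

Fix a small $\gamma>0$ and put
\[
\ell=\log(1/\gamma),\qquad\delta=\ell^{-2},\qquad L=\lceil\ell^6\rceil,\qquad t_0=\gamma^{\alpha/16},\qquad\eta_0=t_0^{\alpha/8}.
\]
Then $L\eta_0=o(\delta)$ as $\gamma\to0$. Given $m\ge\gamma^{-\alpha/8}$ observations, divide them into $L$ groups of size $N=\lfloor m/L\rfloor$ and discard the rest.

We begin with a class of operators that will describe the errors. Work in $L^2(\tau)$ for the algebra generated by the free variables $\fz_i$ and $\fs_j$ of Theorem~\ref{thm:strong}. We have $\fs_j=\fl_j+\fl_j^*$, where $\fl_j$ is the isometry that raises by one the degree of a leading Chebyshev polynomial in $\fs_j$. Its range is spanned by the reduced words that begin with a function of $\fs_j$.

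For a group $g$, let $\cB_g$ be generated by all the variables other than the $\fz_i$ with $i\in g$, and let $E_g$ be the conditional expectation onto $\cB_g$. For $i\in g$, let $Q_i$ be the projection onto the span of the reduced words whose leftmost letter from the group $g$ is a function of $\fz_i$. The $Q_i$ with $i\in g$ are mutually orthogonal and commute with $\cB_g$. Applying a reduced word to the range of $1-Q_i$ shows that
\begin{equation}\label{eqn:compress}
(1-Q_i)\,\fy\,(1-Q_i)=E_g(\fy)(1-Q_i)
\end{equation}
for every $\fy$ in the algebra generated by $\cB_g$ and $\fz_i$. Form the space $\cN$ of Section~\ref{sec:perturb} with $\cB=\cB_g$. For $T\in\cN$, let $T_i$ be the result of substituting $\fz_i$ for $\fz$.

\begin{definition}\label{def:creation}
A \emph{creation operator} is a linear combination of the $\fl_j$ and of operators $\sum_{i\in g}T_i(1-Q_i)$, where $g$ is a group and $T$ belongs to the corresponding space $\cN$.
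\end{definition}

\begin{lemma}\label{lem:creation}
Creation operators $\fc$ and $\fc'$ satisfy $\fc^*\Omega=0$ and
\[
\big\|\fc^*\fc'-\langle\fc'\Omega,\fc\Omega\rangle\big\|\le\|\fc\Omega\|_2\|\fc'\Omega\|_2/N.
\]
\end{lemma}

\begin{proof}
No word in the range of $1-Q_i$ begins with a function of $\fz_i$. So the range of $T_i(1-Q_i)$ lies in the span of the words that do begin with one. These ranges, for all $i$, and the ranges of the $\fl_j$ are orthogonal to each other and to $\Omega$. Hence $\fc^*\Omega=0$ and all cross terms in $\fc^*\fc'$ vanish. By \eqref{eqn:compress} and \eqref{eqn:scalar}, the group $g$ contributes $\tau(T^*T')(N-\sum_{i\in g}Q_i)$. The last sum is a projection, and the bound follows from Cauchy-Schwarz over the groups.
\end{proof}

Section~\ref{sec:lower} requires an estimator that can use one more observation. A \emph{pilot of precision $\lambda>0$} is an observed Hermitian matrix $\BY$ with the following property. The matrix $\BSigma^{-1/2}\BY\BSigma^{-1/2}$ is a function of finitely many GUE matrices independent of the noise. It converges strongly, jointly with them, to an element within distance $\eta_0\lambda^{-1/2}$ of $1+\lambda^{-1/2}\fs$, where $\fs$ is a standard semicircular variable in the span of the $\fs_j$. We allow $\BSigma$ to be a function of the same GUE matrices. The value $\lambda=0$ means that there is no pilot.

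\begin{lemma}\label{lem:key}
Let $\gamma$ be smaller than a constant depending on $\mu$. Suppose that $m\ge\gamma^{-\alpha/8}$, $\gamma^{9/\alpha}\le t\le\sqrt\gamma$, $\lambda\ge0$ and
\begin{equation}\label{eqn:slack}
\lambda t+m\kappa(t)\ge1+\delta.
\end{equation}
There is an estimator $\hat\BSigma$, computed from $\BW_1,\ldots,\BW_m$, a pilot of precision $\lambda$ and auxiliary GUE matrices, such that $\BSigma^{-1/2}\hat\BSigma\BSigma^{-1/2}-\Id$ converges strongly in probability to an element $\fe$ with
\begin{equation}\label{eqn:invariant}
\|\fe-\fc-\fc^*\|\le CL\eta_0\sqrt t,\qquad\|\fc\Omega\|_2^2=t,
\end{equation}
for some creation operator $\fc$. The estimator depends only on $\mu$, $\gamma$, $m$, $t$ and $\lambda$. If $\lambda=0$, the law of its relative error does not depend on $\BSigma$.
\end{lemma}

By Lemma~\ref{lem:creation}, \eqref{eqn:invariant} implies
\begin{equation}\label{eqn:size}
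\|\fe\|\le(2+o(1))\sqrt t,\qquad\|\fe\|_2^2=(1+o(\delta))t,\qquad\|\fe^\circ\|_2^2=(1+o(\delta))t.
\end{equation}

\begin{proof}
Choose $t_0>t_1>\cdots>t_R=t$ with $t_k\le(1+\delta/4)t_{k+1}$ and $R=O(\ell^3)$. For each $k$ and each set $\Gamma$ of $L-R+k$ groups, we construct an estimator $\hat\BSigma_\Gamma$ that uses no group outside $\Gamma$ and satisfies \eqref{eqn:invariant} with $t_k$ in place of $t$. The construction is symmetric in the groups, so the law of the limiting error depends only on $k$. The case $k=R$ is the lemma. Every such $\Gamma$ contains $(1-o(\delta))m$ observations.

To \emph{add noise of variance $\sigma^2$} to a matrix $\BS$ means to replace it by $\BS^{1/2}(\Id+\sigma\BG)\BS^{1/2}$, with a new GUE matrix $\BG$. Because $\BG$ is unitarily invariant, this operation commutes in law with congruences. All the other operations below commute with congruences exactly. We may therefore conjugate by $\BSigma^{-1/2}$ and compute with the limits given by Theorem~\ref{thm:strong}. If an intermediate estimate fails to be positive definite, which has probability tending to zero, we replace it by the arithmetic mean over $\Gamma$.

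For $k=0$, take the arithmetic mean over $\Gamma$ and add noise of variance $t_0$. The limiting error of the arithmetic mean has norm $O(m^{-1/2})=O(t_0)$ \cite{BV95}. So \eqref{eqn:invariant} holds with $\fc$ a multiple of one $\fl_j$.

Suppose stage $k$ is complete, and let $\Gamma$ consist of $L-R+k+1$ groups, containing $m'$ observations. For $g\in\Gamma$ put $\BS_g=\hat\BSigma_{\Gamma\setminus\{g\}}$. Let $\fe_g$ be its limiting error and put $\fb_g=(1+\fe_g)^{-1}$. Then $\fb_g\in\cB_g$, and by \eqref{eqn:size} it is a $(1+o(\delta))t_k$-perturbation. For $i\in g$, let $\nu$ be the law of $\fx_i=\fb_g^{1/2}\fz_i\fb_g^{1/2}$. Write $J=J(\nu)$ and $\bar x=\int x\diff\nu=\tau(\fb_g)$. By Lemma~\ref{lem:compare} there is a real polynomial $\psi$ with
\[
\int\psi\diff\nu=0,\qquad\|\psi-\xi_\nu\|_\nu\le\eta_0,\qquad\|\psi(\fx_i)\|\le C\eta_0/\sqrt{t_k}.
\]
Put $\rho=1/(\lambda+m'J)$ and
\begin{equation}\label{eqn:update}
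\tilde\BSigma:=\rho\bigg(\lambda\BY+\sum_{g\in\Gamma}\sum_{i\in g}\BS_g^{1/2}\Big[J\bar x\,\Id+\psi\big(\BS_g^{-1/2}\BW_i\BS_g^{-1/2}\big)\Big]\BS_g^{1/2}\bigg).
\end{equation}
By Lemma~\ref{lem:mono} and \eqref{eqn:slack},
\begin{equation}\label{eqn:rho}
\frac{t_k}\rho=(1+o(\delta))\big(\lambda t_k+m\kappa(t_k)\big)\ge1+\frac\delta2.
\end{equation}

Let $\fy_i=\psi(\fx_i)-E_g\psi(\fx_i)$. By \eqref{eqn:drift},
\[
J\bar x+E_g\psi(\fx_i)=J\fb_g+O(\eta_0\sqrt{t_k}\,J).
\]
We also have $\rho m'J\le1$ and $\rho\sqrt\lambda\le\sqrt\rho\le\sqrt{t_k}$. So the limiting error of $\tilde\BSigma$ is
\begin{equation}\label{eqn:newerror}
\tilde\fe=\rho\sqrt\lambda\,\fs+\rho\sum_{g\in\Gamma}\fb_g^{-1/2}\Big(\sum_{i\in g}\fy_i\Big)\fb_g^{-1/2}+O(\eta_0\sqrt{t_k}).
\end{equation}
By \eqref{eqn:compress},
\[
\fy_i=\fy_i(1-Q_i)+(1-Q_i)\fy_i+Q_i\fy_iQ_i.
\]
The sum over $i\in g$ of the last terms is block diagonal, so its norm is at most $C\eta_0/\sqrt{t_k}$. Let $T$ be given by Lemma~\ref{lem:expand} and put $\fc_g=\sum_{i\in g}T_i(1-Q_i)$. By \eqref{eqn:compress} and \eqref{eqn:fluct}, the operator $(\fy_i-T_i)(1-Q_i)$ has norm at most $C\eta_0\sqrt J$, and its range lies in that of $Q_i$. Consequently
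\[
\Big\|\sum_{i\in g}\fy_i-\fc_g-\fc_g^*\Big\|\le C\eta_0\big(\sqrt{NJ}+t_k^{-1/2}\big),\qquad\|\fc_g\|\le C\sqrt{NJ}.
\]
Both $\rho\sqrt{NJ}$ and $\rho t_k^{-1/2}$ are at most $\sqrt{t_k}$. Removing the factors $\fb_g^{-1/2}$ from \eqref{eqn:newerror} therefore costs $O(t_k)$ for each group. We conclude that
\[
\|\tilde\fe-\tilde\fc-\tilde\fc^*\|\le CL\eta_0\sqrt{t_k},\qquad\tilde\fc:=\rho\Big(\sqrt\lambda\,\fl+\sum_{g\in\Gamma}\fc_g\Big),
\]
where $\fs=\fl+\fl^*$. By \eqref{eqn:rho},
\[
\|\tilde\fc\Omega\|_2^2\le\rho^2\big(\lambda+m'\|\psi\|_\nu^2\big)\le(1+C\eta_0)\rho\le t_{k+1}.
\]
Define $\hat\BSigma_\Gamma$ by adding noise of variance $t_{k+1}-\|\tilde\fc\Omega\|_2^2$ to $\tilde\BSigma$. Up to an error $O(t_k)$, this adds a multiple of a new $\fl_j$ to $\tilde\fc$, and so gives \eqref{eqn:invariant} for $t_{k+1}$.

The previous stage entered this calculation only through \eqref{eqn:size}. Hence the constant in \eqref{eqn:invariant} does not grow with $k$, and the induction closes for small $\gamma$.
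\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\beta\in(0,1)$. Take
\[
m=\lceil(1+\beta)/\kappa(\gamma)\rceil,\qquad t=\gamma/(1+\beta/2),\qquad\lambda=0.
\]
By \eqref{eqn:kappa}, the hypotheses of Lemma~\ref{lem:key} hold for small $\gamma$. By \eqref{eqn:size}, $\|\fe\|<2\sqrt\gamma$ and $\|\fe\|_2<\sqrt\gamma$. Since $\beta$ is arbitrary, \eqref{eqn:MPkappa} gives the result.
\end{proof}

\section{Optimality of the Mean}\label{sec:lower}

In this section the noise is non-degenerate. Fix $\beta\in(0,1)$, on which constants may now depend, and put
\[
n=\Big\lfloor\frac{1-\beta}{\kappa(\gamma)}\Big\rfloor,\qquad\lambda_0=\frac\beta{2\gamma},\qquad\Lambda=\gamma^{-8/\alpha}.
\]
We will show that $n$ observations are not enough when $\gamma$ is small. Limits are always taken first as $P\to\infty$ and then as $\gamma\to0$.

Let $\BB(s)$ be a Hermitian Brownian motion, independent of the noise, such that $\BB(1)$ is a GUE matrix. Put
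\[
\BTheta=\BB(1/\lambda_0),\qquad\BY_\lambda=\Id+\BTheta-\BB(1/\lambda)\quad\hbox{for }\lambda\ge\lambda_0.
\]
We take $\BSigma=\Id+\BTheta$ if $\|\BTheta\|\le3\lambda_0^{-1/2}$, and $\BSigma=\Id$ otherwise. Then $\BY_\lambda$ is a pilot of precision $\lambda$. The pilot $\BY_{\lambda_0}=\Id$ is available to every estimator. We replace an estimate from Lemma~\ref{lem:key} by $\Id$ whenever $\|\hat\BSigma-\Id\|>10\lambda_0^{-1/2}$. Both exceptional events have probability tending to zero. After these replacements, moments of the errors converge in expectation as well as in probability.

Let $\cF_\lambda$ be generated by $\BW_1,\ldots,\BW_n$, the pilots $\BY_{\lambda'}$ with $\lambda'\le\lambda$, and all auxiliary randomness. Define
\[
\mmse_P(\lambda):=\BBE\big\|\BTheta-\BBE[\BTheta\mid\cF_\lambda]\big\|_2^2.
\]
For $0\le m\le n$ and $\lambda\ge\lambda_0$, let $t(m,\lambda)$ be the solution in $(0,1/\lambda]$ of
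\[
\lambda t+m\kappa(t)=1.
\]
It is unique by Lemma~\ref{lem:mono}, and it decreases in both arguments. The product $\lambda t(m,\lambda)=1-m\kappa(t(m,\lambda))$ is non-decreasing in $\lambda$. For small $\gamma$, \eqref{eqn:kappa} gives
\begin{equation}\label{eqn:tstar}
(1+\beta/2)\gamma\le t_*:=t(n,\lambda_0)\le2\gamma/\beta,\qquad\beta/2\le\lambda t(m,\lambda)\le1.
\end{equation}
Hence $t=(1+2\delta/\beta)\,t(m,\lambda)$ satisfies \eqref{eqn:slack}. We always apply Lemma~\ref{lem:key} with this choice, for $\gamma^{-\alpha/8}\le m\le n$ and $\lambda_0\le\lambda\le\Lambda$. When $m=n$, we denote the resulting estimate by $\Id+\hat\BTheta_\lambda$.

\begin{lemma}\label{lem:bayes}
Uniformly for $\lambda_0\le\lambda\le\Lambda/2$, the upper and lower limits of $\mmse_P(\lambda)$ as $P\to\infty$ are $(1+o(1))\,t(n,\lambda)$, and
\[
\limsup_{P\to\infty}\BBE\big\|\hat\BTheta_\lambda-\BBE[\BTheta\mid\cF_\lambda]\big\|_2^2=o\big(t(n,\lambda)\big).
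\]
\end{lemma}

\begin{proof}
Consider
\[
F(m,\lambda):=\min_{0<t\le1/\lambda_0}\big\{m\Psi(t)+\lambda t-1-\log(\lambda t)\big\}.
\]
The minimizer is $t=t(m,\lambda)$. So $\partial_mF=\Psi(t)$, $\partial_\lambda F=t-1/\lambda$ and $F(0,\lambda)=0$. By \eqref{eqn:kappa},
\[
0\le F(n,\Lambda)\le n\Psi(1/\Lambda)=O(\gamma),
\]
and therefore
\begin{equation}\label{eqn:twoways}
\int_0^n\Psi\big(t(m,\lambda_0)\big)\diff m=\int_{\lambda_0}^\Lambda\Big(\frac1\lambda-t(n,\lambda)\Big)\diff\lambda+O(\gamma).
\end{equation}
We also record that
\begin{equation}\label{eqn:Psibound}
n\Psi(1/\lambda_0)\le n\Psi(1/\Lambda)+n\kappa(1/\lambda_0)\log(\Lambda/\lambda_0)=O(\ell).
\end{equation}
We compare each side of \eqref{eqn:twoways} with the normalized mutual information
\[
\mathcal I_P:=2P^{-2}\,I(\BTheta;\BW_1,\ldots,\BW_n).
\]

Let $h$ denote entropy relative to the measure $(\det\BX)^{-P}\diff\BX$ on positive definite matrices. This measure is invariant under congruences. Let $\BX$ be a random matrix with ordered eigenvalues $x_j$ in a fixed compact subset of $(0,\infty)$, and let $h_0$ be their joint differential entropy, which is at most $O(P)$. Weyl's integration formula gives
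\[
h(\BX)\le c_P+h_0+\BBE\sum_{j\ne k}\log|x_j-x_k|-P\,\BBE\sum_j\log x_j,
\]
where $c_P$ depends only on $P$. Equality holds if $\BX$ is unitarily invariant. Suppose the spectral measure of $\BX$ converges in probability to $\nu$. Truncating the logarithm from below, and using Definition~\ref{def:nondeg} for $\BZ_1$, we find
\begin{equation}\label{eqn:entropy}
\limsup_{P\to\infty}P^{-2}\big(h(\BX)-h(\BZ_1)\big)\le\cE(\nu)-\cE(\mu).
\end{equation}

For $\gamma^{-\alpha/8}\le m<n$, let $\hat\BSigma$ be the estimate computed from the first $m$ observations and the pilot $\Id$. For smaller $m$, let $\hat\BSigma=\Id$. Put $\BX=\hat\BSigma^{-1/2}\BW_{m+1}\hat\BSigma^{-1/2}$. Given $\BTheta$, the first $m$ observations and the auxiliary randomness, $\BX$ is a fixed congruence of $\BZ_{m+1}$. Since conditioning reduces entropy,
\[
I(\BTheta;\BW_{m+1}\mid\BW_1,\ldots,\BW_m)\le h(\BX)-h(\BZ_1).
\]
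Multiply by $2P^{-2}$ and apply \eqref{eqn:entropy}, \eqref{eqn:size} and Lemma~\ref{lem:energy}. The upper limit is at most $(1+C\delta)\Psi(t(m,\lambda_0))$ for $m\ge\gamma^{-\alpha/8}$, and at most $2\Psi(1/\lambda_0)$ for smaller $m$. Now sum over $m$ using the chain rule. We have $n\ge c\gamma^{-\alpha/4}$ and $\delta\ell\to0$, so \eqref{eqn:Psibound} gives
\begin{equation}\label{eqn:MIupper}
\limsup_{P\to\infty}\mathcal I_P\le\int_0^n\Psi\big(t(m,\lambda_0)\big)\diff m+o(1).
\end{equation}

For the other side, observing the pilots up to $\lambda$ is equivalent to observing $\sqrt{\lambda-\lambda_0}\,\BTheta$ plus an independent GUE matrix. With no other data, the minimum mean square error from this observation is $1/\lambda$. The pilots and $\BW=(\BW_1,\ldots,\BW_n)$ are independent given $\BTheta$, so
\[
I(\BTheta;\BW)\ge I(\BY_\Lambda;\BW)=I(\BTheta;\BY_\Lambda)-I(\BTheta;\BY_\Lambda\mid\BW).
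\]
In a standard Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean square error \cite{GSV05}. In our normalization this yields
\begin{equation}\label{eqn:MIlower}
\mathcal I_P\ge\int_{\lambda_0}^\Lambda\Big(\frac1\lambda-\mmse_P(\lambda)\Big)\diff\lambda.
\end{equation}

By \eqref{eqn:size}, there is a constant $C$ with
\begin{equation}\label{eqn:algmse}
\lim_{P\to\infty}\BBE\|\hat\BTheta_\lambda-\BTheta\|_2^2\le(1+C\delta)\,t(n,\lambda).
\end{equation}
So $d_P(\lambda):=(1+C\delta)t(n,\lambda)-\mmse_P(\lambda)$ has non-negative lower limit for each $\lambda$, and it is bounded uniformly in $P$. Combining \eqref{eqn:twoways}, \eqref{eqn:MIupper} and \eqref{eqn:MIlower} gives $\limsup_P\int_{\lambda_0}^\Lambda d_P\diff\lambda\le o(1)+O(\delta\ell)$. Hence
\[
\limsup_{P\to\infty}\int_{\lambda_0}^\Lambda|d_P(\lambda)|\diff\lambda=o(1).
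\]
The function $\mmse_P$ is non-increasing, and $\lambda t(n,\lambda)$ is non-decreasing. Averaging over $[\lambda,(1+s)\lambda]$ with $0<s<1$ gives
\[
\liminf_{P\to\infty}\mmse_P(\lambda)\ge\frac{t(n,\lambda)}{1+s}-\frac{o(1)}{s\lambda}.
\]
Let $s\to0$ slowly and use \eqref{eqn:tstar} and \eqref{eqn:algmse}. This proves the first claim. The second follows from \eqref{eqn:algmse} by the Pythagorean theorem.
\end{proof}

Lemma~\ref{lem:bayes} settles the problem in the Frobenius norm. It does not yet exclude an estimator that accepts a larger Frobenius error in exchange for a smaller operator norm. To exclude this, we show that the data predict no polynomial of the error
\[
\BE:=(\BTheta-\hat\BTheta_{\lambda_0})/\sqrt{t_*}.
\]
Let $\rho_{\mathrm{sc}}$ be the semicircle law on $[-2,2]$.

\begin{lemma}\label{lem:martingale}
As $P\to\infty$ and then $\gamma\to0$, the moments of $\BE$ converge to those of $\rho_{\mathrm{sc}}$, and for every polynomial $q$,
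\[
\BBE\Big\|\BBE[q(\BE)\mid\cF_{\lambda_0}]-\Id\int q\diff\rho_{\mathrm{sc}}\Big\|_2^2\to0.
\]
\end{lemma}

\begin{proof}
Fix an integer $r$. Choose $\lambda_j$ with $t(n,\lambda_j)=(1-j/r)t_*$ for $0\le j<r$. Then $\lambda_j\le r/t_*\le\Lambda/2$ for small $\gamma$. Construct the estimates $\hat\BTheta_j:=\hat\BTheta_{\lambda_j}$ with the same groups and independent auxiliary matrices. Put $\hat\BTheta_r=\BTheta$ and
\[
\BDelta_j=(\hat\BTheta_j-\hat\BTheta_{j-1})/\sqrt{t_*},\qquad\hbox{so that}\qquad\BE=\sum_{j=1}^r\BDelta_j.
\]
By Lemma~\ref{lem:bayes}, the $\BDelta_j$ are within $o(1)$ in mean square of martingale differences of variance $1/r+o(1)$. Thus
\begin{equation}\label{eqn:mart}
\BBE\big\|\BBE[\BDelta_j\mid\cF_{\lambda_{j-1}}]\big\|_2^2\to0,\qquad\BBE\tr(\BDelta_j\BDelta_k)\to\frac{\mathbf 1_{j=k}}r.
\end{equation}

As $P\to\infty$, the $\BDelta_j$ converge jointly to elements of the form $\fc_j+\fc_j^*+o(1)$, where the $\fc_j$ are creation operators of bounded norm. By Lemma~\ref{lem:creation}, $\fc_j^*\Omega=0$ and each $\fc_j^*\fc_k$ is within $o(1)$ in norm of a scalar. By \eqref{eqn:mart} that scalar tends to $\mathbf 1_{j=k}/r$. These relations determine all mixed moments, and they are the relations of creation operators on a full Fock space. So as $\gamma\to0$, the joint moments of the $\BDelta_j$ tend to those of free semicircular variables of variance $1/r$ \cite[Lecture 7]{NS06}. This proves the first claim.

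Let $U_k$, $k\ge1$, be the monic orthogonal polynomials of $\rho_{\mathrm{sc}}$. In the full Fock space, $U_k$ of the semicircular variable attached to a unit vector $e$ corresponds to $e^{\otimes k}$. Expanding this tensor power shows that the limit of
\[
\BBE\Big\|U_k(\BE)-\sum_{j_1,\ldots,j_k\ \mathrm{distinct}}\BDelta_{j_1}\cdots\BDelta_{j_k}\Big\|_2^2
\]
is at most $\binom k2/r$. In each product the largest index $j$ occurs once. The other factors are $\cF_{\lambda_{j-1}}$-measurable and have bounded operator norm. By \eqref{eqn:mart}, the conditional expectation of the product given $\cF_{\lambda_0}$ tends to zero in mean square. Since $\BE$ does not depend on $r$, letting $r\to\infty$ proves the second claim for $q=U_k$, and hence for all $q$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that $n_{\mathrm{op}}(2\sqrt\gamma)\le n$ along a sequence $\gamma\to0$. Apply a successful estimator $\hat\BSigma$ to the random $\BSigma$ above, and put
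\[
\BX=(\hat\BSigma-\Id-\hat\BTheta_{\lambda_0})/\sqrt{t_*}.
\]
This matrix is $\cF_{\lambda_0}$-measurable. By \eqref{eqn:tstar}, there is $a<2$ depending only on $\beta$ such that, for small $\gamma$, we have $\|\BE-\BX\|\le a$ with probability tending to one as $P\to\infty$. This remains true if we replace $\BX$ by zero whenever $\|\BX\|>5$. For odd $k$, on this event,
\[
\tr\BE^{k+1}-\tr(\BE^k\BX)\le a\,\tr|\BE|^k.
\]
Take expectations and pass to the limit. By Lemma~\ref{lem:martingale}, $\BBE\tr(\BE^k\BX)\to0$, so
\[
\int|x|^{k+1}\diff\rho_{\mathrm{sc}}\le a\int|x|^k\diff\rho_{\mathrm{sc}}.
\]
This fails for large $k$. Hence $n_{\mathrm{op}}(2\sqrt\gamma)>n$ for small $\gamma$.

If instead $n_{\mathrm F}(\sqrt\gamma)\le n$, then $\|\BE-\BX\|_2\le a/2<1$ with probability tending to one. After replacing $\BX$ by zero whenever $\|\BX\|_2>5$, we get $\limsup_P\mmse_P(\lambda_0)\le a^2t_*/4$. This contradicts Lemma~\ref{lem:bayes}. Since $\beta$ is arbitrary, \eqref{eqn:MPkappa} completes the proof.
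\end{proof}

\section{Classical Means and Singular Densities}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
By Lemma~\ref{lem:area} and monotone convergence, $j(t)$ increases to $J(\mu)$ as $t\to0$. Theorem~\ref{thm:main} and \eqref{eqn:MPkappa}, with $\gamma=\eps^2/4$, give the limit of $\eps^2n_{\mathrm{op}}(\eps)$.

By Theorem~\ref{thm:strong} and the convergence of supports in the free central limit theorem \cite{BV95}, the limiting relative error of $\Ave$ is $(2+o(1))\sqrt{\Var(\mu)/n}$. So $\Ave$ is asymptotically optimal exactly when $J(\mu)\Var(\mu)=1$. If $J(\mu)<\infty$, then \eqref{eqn:score} gives $\int(x-1)\xi_\mu\diff\mu=1$. By Cauchy-Schwarz, $J(\mu)\Var(\mu)\ge1$, with equality exactly when $\xi_\mu=(x-1)/\Var(\mu)$ in $L^2(\mu)$. By \eqref{eqn:score} again, this is equivalent to the recursion
\[
m_{k+1}=m_k+\Var(\mu)\sum_{i=1}^km_im_{k-i},\qquad k\ge1,
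\]
for the moments of $\mu$. The recursion says that $S_\mu(u)=1/(1+\Var(\mu)u)$, which characterizes the Mar\v{c}enko-Pastur law.

The inverse of $m_{-1}\Har$ is the arithmetic mean of the matrices $(m_{-1}\BW_i)^{-1}$. So the limiting relative error of $m_{-1}\Har$ is $(2+o(1))\sqrt{\Var(\check\mu)/n}$. A change of variables in Definition~\ref{def:fisher} shows that $J(\check\mu)=J(\mu)$, and the same argument applies to $\check\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:singular}]
Condition \eqref{eqn:holder} holds with $\alpha=1-p$. The density is smooth away from $x_0$, so the part of the integral \eqref{eqn:j} outside a neighborhood of $x_0$ stays bounded as $t\to0$. Near $x_0$, write $\omega=x_0e^\sigma$. Then
\[
M_\mu=-a(-\sigma)^{-p}+O(1),\qquad\frac{\mathrm dM_\mu}{\mathrm d\sigma}=O(|\sigma|^{-p-1}),\qquad a:=\frac{\pi x_0^{1-p}g(x_0)}{\sin\pi p}.
\]
In the variable $\sigma$, the integrand is therefore $O(|\sigma|^{-1-3p})$. Since $\int|\omega-x|^{-2}\mu(\mathrm dx)\ge c|\sigma|^{-1-p}$, it vanishes for $|\sigma|<c\,t^{1/(1+p)}$.

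Rescale $\sigma$ by $t^{1/(1+p)}$. As $p>\frac13$, dominated convergence shows that, with $G(\sigma)=-a(-\sigma)^{-p}$,
\[
j(t)\sim\frac8\pi\int_{\BBC^+}|\Im G|\,|G'|^2\big(\Im\sigma-t|\Im G|\big)_+\diff A(\sigma).
\]
By scaling, the right side is a positive constant times $t^{(1-3p)/(1+p)}$. Since $n_{\mathrm{op}}(\eps)\sim1/(\gamma j(\gamma))$ with $\gamma=\eps^2/4$, the first claim follows.

For $p=\frac12$, substitute $G=-\varrho e^{i\phi}$ with $0<\phi<\pi/2$, so that $\Im\sigma=a^2\varrho^{-2}\sin2\phi$. This gives
\[
j(t)\sim\frac8\pi\int_0^{\pi/2}\sin^2\phi\int_0^\infty\big(2a^2\cos\phi-t\varrho^3\big)_+\diff\varrho\diff\phi=\frac3\pi\,\mathrm B\big(\tfrac32,\tfrac76\big)\,(2a^2)^{4/3}\,t^{-1/3},
\]
and the second claim follows.
\end{proof}

\end{document}
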